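\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Uh}{\widehat U}

\begin{document}
\title{\textbf{Sharp Bounds on the Value of Resale\\ in the Dynamic Procurement of a Storable Commodity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} In the procurement model of Chiarolla, Ferrari and Stabile, a firm buys a commodity at an exponential L\'evy price in order to meet a random demand at an exponential time, and it may not sell before that time. We determine by how much its optimal performance can be improved if selling is allowed. The firm starts with no stock, and its gain is its expected profit in excess of that from never trading. If the expected price does not decline, then resale multiplies the optimal gain by at most $e=2.718\ldots$, for every demand distribution and every convex holding cost. We find the best constant explicitly in terms of the discount, arrival, deterioration and price growth rates. It is approached by prices that rise steadily between crashes, even if unwanted stock can only be thrown away. Without downward jumps the factor is less than $1.55$.

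A second argument extends the factor $e$ to demand times with nondecreasing hazard rate and to prices driven by a time-homogeneous, stochastically monotone Markov martingale, when the price growth rate lies between zero and the discount rate. Examples with resale at the spot price show that no finite factor is valid if one drops the sign condition on the growth rate, the monotonicity of the hazard rate, time-homogeneity, or stochastic monotonicity.

\smallskip
\noindent\textbf{MSC2020 subject classification}: 93E20, 90B05, 60G40, 60G51.

\section{Introduction}

This paper is concerned with what a firm loses by using a spot market only as a buyer. A firm that builds up stock for a future demand may come to regret its purchases, since after a fall in the price the margin on the stock may no longer pay for its storage. Selling would correct the position. However, it requires access to buyers, and it turns a monotone control problem into a harder one with controls of bounded variation. It is therefore useful to know in advance how much is at stake.

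Guo, Kaminsky, Tomecek, and Yuen (2011) consider a firm that buys and sells until a random demand time, with geometric Brownian prices and linear holding costs. They show that a policy with two price-dependent thresholds is optimal, and they study the value of active trading numerically. Chiarolla, Ferrari, and Stabile (2015) allow exponential L\'evy prices, convex holding costs and deterioration, but they exclude sales. They characterize the optimal purchases by a base inventory process, and they propose the model with sales for future research. In the related theory of investment, reversible and irreversible policies have been compared through closed-form solutions of particular diffusion models (see Abel \& Eberly, 1996, 1997). The irreversible problem is also well understood under L\'evy shocks (see Boyarchenko, 2004; Riedel \& Su, 2011). Worst-case guarantees for trading with storage are studied by Correa et al.\ (2023) and Anunrojwong, Kumar, and Kumar (2026), but there the benchmark is a trader who knows the future prices. We know of no earlier bound on the ratio of the reversible to the irreversible value that is uniform in the price law, the demand and the costs.

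Here we obtain such a bound and show that it cannot be improved. Let $U$ be the optimal gain, relative to never trading, of a firm that starts with no stock and only buys. Let $\Uh$ be the optimal gain when the firm may also sell at a fraction $\alpha_r\in[0,1]$ of the spot price. Write $r$ for the discount rate, $\lambda$ for the arrival rate of the demand, $\varepsilon$ for the deterioration rate and $\delta$ for the growth rate of the expected price. In the model of Chiarolla et al.\ (2015), with $0\le\delta<r+\lambda$, we prove that
\begin{equation}\label{main}
\Uh\le C\,U,\qquad C:=\exp\Big(x_*\,\frac{r+\lambda-\delta}{r+\lambda+\varepsilon-\delta}\Big)\le e,
\end{equation}
where $x_*$ is the unique solution in $(0,1]$ of
\begin{equation}\label{xstar}
xe^{1-x}=1-\frac{\delta}{r+\lambda+\varepsilon}
\end{equation}
(Theorem \ref{thm:levy}). In particular $C=e$ when $\delta=\varepsilon=0$. Fix any $\alpha_r$, and any rates and revenue parameters allowed in that model for which $\delta\ge0$ and buying can be profitable. Then $C$ is exactly the supremum of $\Uh/U$ over price laws, demands and holding costs (Theorem \ref{thm:sharp}). Thus, in the worst case, the right to discard stock is worth as much as the right to sell it at the spot price. The extremal prices have crashes, and downward jumps are in fact needed: without them $\Uh\le(\cosh1)\,U$ (Proposition \ref{prop:nocrash}).

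The factor $e$ does not depend on independent increments or on the lack of memory of the demand time. For $0\le\delta\le r$ it holds whenever the hazard rate of the demand time is nondecreasing and the detrended price is a time-homogeneous, stochastically monotone Markov martingale (Theorem \ref{thm:e}). This covers local volatility models. The proof does not require solving either control problem. Propositions \ref{prop:drift} and \ref{prop:markov} show that, for $\alpha_r=1$, the ratio becomes unbounded if $\delta<0$ is allowed, if the hazard rate may decrease, or if time-homogeneity or stochastic monotonicity is removed.

Several of our tools are classical. Splitting the stock into marginal units follows Pindyck (1988) and Guo and Tomecek (2008). The proof of Theorem \ref{thm:e} uses a quantitative form of the bad news principle of Bernanke (1983), applied along a family of problems in which losses are given increasing weight. The constant $e$ then arises by integration, much as in the comparison of revenue and welfare under a monotone hazard rate (see Dhangwatnotai, Roughgarden, \& Yan, 2015). In the L\'evy case we use the Wiener--Hopf factorization and the formula for the value of a threshold rule due to Darling, Liggett, and Taylor (1972) and Mordecki (2002).

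Section \ref{sec:model} describes the model, and Section \ref{sec:unit} reduces the comparison to one unit of stock. The factor $e$ is proved in Section \ref{sec:e} and the bound \eqref{main} in Section \ref{sec:levy}. The examples are constructed in Section \ref{sec:ex}.

\section{Problem Formulation}\label{sec:model}

Let $(\Omega,\mathcal G,\Q)$ be a complete probability space with a filtration $\{\F_t\}$ satisfying the usual conditions. The spot price is
\[
P_t=e^{\delta t}N_t,\qquad t\ge0,
\]
where $N$ is a strictly positive c\`adl\`ag martingale with $N_0=1$. A demand $D>0$ of finite mean arrives at a time $\Theta$ with $\Q(\Theta>t)=\exp(-\int_0^th_s\,ds)$. The hazard rate $h$ is deterministic, right-continuous, locally bounded and bounded away from zero. We take $D$, $\Theta$ and $\F_\infty$ to be independent. The discount rate is $r>0$ and the deterioration rate is $\varepsilon\ge0$. The holding cost $c:\mathbb R_+\to\mathbb R_+$ is convex and strictly increasing, with $c(0)=0$. The following condition is in force throughout.

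\begin{assumption}\label{ass:standing}
Either $\delta\le r$, or $h\equiv\lambda$ is constant and $\delta<r+\lambda$.
\end{assumption}

Set
\[
w_t:=e^{-rt}\,\Q(\Theta>t),\qquad d_t:=r+\varepsilon-\delta+h_t.
\]
Then $d_t>0$, the ratio $h_t/d_t$ is bounded, and
\begin{equation}\label{integr}
\int_0^\infty w_te^{\delta t}(1+h_t)\,dt<\infty.
\end{equation}

A policy is a pair $(\nu,\mu)$ of nondecreasing, left-continuous, adapted processes vanishing at zero. They are the cumulative purchases and sales. The inventory is
\[
Y_t=\int_{[0,t)}e^{-\varepsilon(t-s)}(d\nu_s-d\mu_s).
\]
The policy is \emph{admissible} if $Y\ge0$ and $\E\int_{[0,\infty)}w_tP_t\,d\nu_t<\infty$. At time $\Theta$ the firm receives $P_\Theta G(Y_\Theta,D)$, where
\[
G(y,D):=\alpha\min\{y,D\}-\alpha_p(D-y)^++\alpha_s(y-D)^+ .
\]
Here $\alpha\ge1$, $\alpha_p\ge0$ and $\alpha_s\in(0,1]$ are the premium, penalty and salvage factors. A unit sold at a time $t<\Theta$ brings in $\alpha_rP_t$, with $\alpha_r\in[0,1]$. The \emph{gain} of a policy is
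\begin{multline*}
\mathcal J(\nu,\mu):=\E\bigg[e^{-r\Theta}P_\Theta\big(G(Y_\Theta,D)-G(0,D)\big)-\int_0^\Theta e^{-rt}c(Y_t)\,dt\\
-\int_{[0,\Theta)}e^{-rt}P_t\,(d\nu_t-\alpha_r\,d\mu_t)\bigg].
\end{multline*}
We compare the two values
\[
U:=\sup_\nu\mathcal J(\nu,0),\qquad \Uh:=\sup_{(\nu,\mu)}\mathcal J(\nu,\mu),
\]
where the suprema run over admissible policies. Clearly $0\le U\le\Uh\le\infty$.

\begin{remark}\upshape
If $h\equiv\lambda$ and $\log P$ is a L\'evy process, then $U=V(0)+\lambda\alpha_p\E[D]/(r+\lambda-\delta)$, where $V$ is the value function of Chiarolla et al.\ (2015). For $\alpha_p=0$ the gains are therefore the total expected profits. For $\alpha_p>0$ the total profits may be negative, and their ratio is not informative. We start with no stock because otherwise $\Uh$ would include the proceeds from liquidating an arbitrarily large initial surplus.
\end{remark}

\section{A Reduction to a Single Unit of Inventory}\label{sec:unit}

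Define the concave functions
\begin{align*}
R(y)&:=\E[G(y,D)-G(0,D)]=\alpha_sy+(\alpha+\alpha_p-\alpha_s)\,\E[\min\{y,D\}],\\
\phi_t(y)&:=P_t\big(h_tR(y)-d_ty\big)-c(y).
\end{align*}
Note that $\phi_t(0)=0$. We first turn the trading cash flows into a running payoff, as in Lemma 3.8 of Chiarolla et al.\ (2015).

\begin{lemma}\label{lem:running}
For every admissible policy,
\begin{equation}\label{running}
\mathcal J(\nu,\mu)=\E\int_0^\infty w_t\phi_t(Y_t)\,dt-(1-\alpha_r)\,\E\int_{[0,\infty)}w_tP_t\,d\mu_t.
\end{equation}
\end{lemma}

\begin{proof}
Write $Y=Y^\nu-Y^\mu$, where $Y^\nu_t:=\int_{[0,t)}e^{-\varepsilon(t-s)}d\nu_s$. The function $\tilde w_t:=w_te^{(\delta-\varepsilon)t}$ satisfies $\int_s^\infty d_t\tilde w_t\,dt=\tilde w_s$. We apply Tonelli's theorem and then replace the inner integral by its optional projection (Dellacherie \& Meyer, 1982, Theorem VI.57). This gives
\begin{equation}\label{fubini}
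\E\int_0^\infty w_td_tP_tY^\nu_t\,dt=\E\int_{[0,\infty)}e^{\varepsilon s}\Big(\int_s^\infty d_t\tilde w_tN_t\,dt\Big)d\nu_s=\E\int_{[0,\infty)}w_sP_s\,d\nu_s.
\end{equation}
The same identity holds for $\mu$, and its terms are finite because $Y^\mu\le Y^\nu$. By independence, the expected revenue in $\mathcal J$ equals $\E\int_0^\infty w_th_tP_tR(Y_t)\,dt$. This is finite, since $0\le R(y)\le(\alpha+\alpha_p)y$ and $h/d$ is bounded. In the other terms of $\mathcal J$, independence lets us replace $e^{-rt}\one_{\{t<\Theta\}}$ by $w_t$. Now \eqref{running} follows from \eqref{fubini}.
\end{proof}

Let $\K$ be the set of adapted, left-continuous processes $\chi$ with values in $[0,1]$ such that $\chi_0=0$ and $e^{\varepsilon t}\chi_t$ is nondecreasing. By \eqref{integr} and \eqref{fubini}, every finite positive combination of elements of $\K$ is the inventory of an admissible policy without sales.

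A \emph{layer} is a process $\zeta_t=(\phi_t(z)-\phi_t(y))/(z-y)$ with $0\le y<z$. It has the form
\begin{equation}\label{layer}
\zeta_t=b_tN_t-k,\qquad b_t=e^{\delta t}\big((\theta-1)h_t-(r+\varepsilon-\delta)\big),
\end{equation}
where $\theta>0$ and $k>0$ are the difference quotients of $R$ and $c$. By \eqref{integr}, $\E\int_0^\infty w_t|\zeta_t|\,dt<\infty$.

\begin{lemma}\label{lem:layers}
Let $1\le K<\infty$. If every layer satisfies
\begin{equation}\label{unit}
\E\int_0^\infty w_t\zeta_t^+\,dt\le K\sup_{\chi\in\K}\E\int_0^\infty w_t\chi_t\zeta_t\,dt,
\end{equation}
then $\Uh\le KU$.
\end{lemma}

\begin{proof}
Fix $n$. For $1\le i\le4^n$ let $\zeta^i$ be the layer between $(i-1)2^{-n}$ and $i2^{-n}$. By concavity, $\zeta^1\ge\zeta^2\ge\cdots$. For all numbers $\chi^i\in[0,1]$ we have
\[
\phi_t\Big(2^{-n}\sum_i\chi^i\Big)\ge2^{-n}\sum_i\chi^i\zeta^i_t.
\]
Indeed, this holds at the vertices of the cube by the ordering of the layers, and the difference of the two sides is concave. Choosing an element of $\K$ for each layer and using \eqref{running} and \eqref{unit}, we get
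\[
KU\ge\E\int_0^\infty w_t\,2^{-n}\sum_i(\zeta^i_t)^+\,dt=\E\int_0^\infty w_t\max_{0\le i\le4^n}\phi_t(i2^{-n})\,dt.
\]
As $n\to\infty$ the right-hand side increases to $\E\int_0^\infty w_t\sup_{y\ge0}\phi_t(y)\,dt$. This is at least $\Uh$ by \eqref{running}.
\end{proof}

\section{A Universal Bound on the Value of Resale}\label{sec:e}

\begin{assumption}\label{ass:mono}\leavevmode
\begin{enumerate}
\item $\delta\ge0$.
\item The hazard rate $h$ is nondecreasing.
\item $N$ is a time-homogeneous strong Markov process with respect to $\{\F_t\}$, and it is a martingale from every starting point.
\item $N$ is stochastically monotone: $x\mapsto\E_x[f(N_t)]$ is nondecreasing for every $t$ and every bounded nondecreasing $f$.
\end{enumerate}
\end{assumption}

Points 3 and 4 hold for every exponential L\'evy martingale. They also hold for every positive, time-homogeneous one-dimensional diffusion that is a martingale, as one sees by letting two copies coalesce when they meet.

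\begin{theorem}\label{thm:e}
Under Assumptions \ref{ass:standing} and \ref{ass:mono}, $\Uh\le e\,U$.
\end{theorem}

Fix a layer \eqref{layer}. The function $b^+$ is nondecreasing. For constant $h$ this is clear. If $\delta\le r$, then either $\theta\le1$ and $b\le0$, or $\theta>1$ and both factors of $b$ are nondecreasing. Put $W_t:=\int_t^\infty w_u\,du$ and
\[
\bar b_t:=\frac1{W_t}\int_t^\infty w_ub_u\,du,\qquad
\Pi(t,x):=\frac1{W_t}\int_t^\infty w_u\,\E_x\big[(k-b_uN_{u-t})^+\big]\,du.
\]
Thus $\Pi(t,x)$ is the average future loss on a unit that is kept from time $t$ on, given $N_t=x$.

\begin{lemma}\label{lem:put}
Under Assumption \ref{ass:mono}, $\Pi(t,x)$ is nonincreasing in both variables on the set where $b_t>0$.
\end{lemma}

\begin{proof}
The ratio $W_t/w_t=\int_0^\infty\exp\big(-\int_t^{t+s}(r+h_u)\,du\big)ds$ is nonincreasing in $t$. Let $\mathbf e$ be a unit exponential variable, and define $T(t)$ by $\int_t^{T(t)}(w_u/W_u)\,du=\mathbf e$. Then $T(t)$ has density $w/W_t$ on $[t,\infty)$. Moreover, $T(t)$ is nondecreasing in $t$ and $T(t)-t$ is nonincreasing in $t$.

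For $b>0$ let $\pi(s,x,b):=\E_x[(k-bN_s)^+]$. This function is nondecreasing in $s$ by Jensen's inequality, nonincreasing in $x$ by stochastic monotonicity, and nonincreasing in $b$. The claim follows from $\Pi(t,x)=\E\big[\pi(T(t)-t,x,b_{T(t)})\big]$.
\end{proof}

We now give the losses a weight $v\in[0,1]$ and consider
\begin{equation}\label{Sv}
S(v):=\sup_\tau\E\int_\tau^\infty w_t(\zeta_t^+-v\zeta_t^-)\,dt,
\end{equation}
where $\tau$ runs over stopping times with values in $[0,\infty]$. The number $S(0)$ is the left-hand side of \eqref{unit}. Since $\one_{\{t>\tau\}}\in\K$, the supremum in \eqref{unit} is at least $S(1)$.

The supremum in \eqref{Sv} is attained. Indeed, the problem amounts to minimizing the expectation of $\int_0^\tau w_t(\zeta_t^+-v\zeta_t^-)\,dt$. A continuous adapted process on a compact time interval whose supremum norm is integrable has an optimal stopping time (Peskir \& Shiryaev, 2006, Theorem 2.2), and a deterministic time change maps $[0,\infty]$ onto $[0,1]$. The next lemma is the main step.

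\begin{lemma}\label{lem:news}
Let Assumption \ref{ass:mono} hold, let $v\in(0,1]$, and let $\tau$ be optimal in \eqref{Sv}. Then
\[
\E\int_\tau^\infty w_t\zeta_t^-\,dt\le S(v).
\]
\end{lemma}

\begin{proof}
Every stopping time $\sigma\ge\tau$ satisfies
\begin{equation}\label{delay}
\E\Big[\int_\tau^\sigma w_t\zeta_t^+\,dt\,\Big|\,\F_\tau\Big]\ge v\,\E\Big[\int_\tau^\sigma w_t\zeta_t^-\,dt\,\Big|\,\F_\tau\Big].
\end{equation}
Otherwise we could improve $\tau$ by replacing it with $\sigma$ on the event where \eqref{delay} fails.

We work on $\{\tau<\infty\}$. First take $\sigma=\inf\{t\ge\tau:\zeta_t\ge0\}$. Since $\zeta$ is right-continuous, \eqref{delay} forces $\zeta_\tau\ge0$. Hence $b_\tau>0$, and $b$ is nondecreasing on $[\tau,\infty)$.

Next fix $u>1$ and take $\sigma=\inf\{t\ge\tau:N_t>uN_\tau\}$. Then $\sigma>\tau$, so that
\[
\Lambda:=\E[W_\tau-W_\sigma\mid\F_\tau]>0.
\]
Also $N_\sigma\ge N_\tau$ on $\{\sigma<\infty\}$. The strong Markov property and Lemma \ref{lem:put} give
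\begin{equation}\label{bad}
\E\Big[\int_\tau^\sigma w_t\zeta_t^-\,dt\,\Big|\,\F_\tau\Big]
=W_\tau\Pi(\tau,N_\tau)-\E\big[W_\sigma\Pi(\sigma,N_\sigma)\one_{\{\sigma<\infty\}}\mid\F_\tau\big]\ge\Lambda\,\Pi(\tau,N_\tau).
\end{equation}
On the other hand, the function $t\mapsto ub_tN_\tau-k$ is nonnegative and nondecreasing on $[\tau,\infty)$, and it dominates $\zeta^+$ on $[\tau,\sigma)$. Its $w$-weighted average over $[\tau,\sigma)$ is at most its average over $[\tau,\infty)$. Therefore
\begin{equation}\label{good}
\E\Big[\int_\tau^\sigma w_t\zeta_t^+\,dt\,\Big|\,\F_\tau\Big]\le\Lambda\,(u\bar b_\tau N_\tau-k).
\end{equation}
Insert \eqref{bad} and \eqref{good} in \eqref{delay}, divide by $\Lambda$, and let $u\downarrow1$. We obtain
\[
\bar b_\tau N_\tau-k\ge v\,\Pi(\tau,N_\tau).
\]
Now multiply by $W_\tau$ and take expectations. With $B^\pm:=\E\int_\tau^\infty w_t\zeta^\pm_t\,dt$, the martingale property of $N$ turns the result into $B^+-B^-\ge vB^-$. Rearranging, $S(v)=B^+-vB^-\ge B^-$.
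\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:e}]
Let $0<v\le1-1/n$, and use the stopping time that is optimal for $v$ in the problem with weight $v+1/n$. Lemma \ref{lem:news} gives $S(v+1/n)\ge(1-1/n)S(v)$. Hence
\[
S(1)\ge(1-1/n)^{n-1}S(1/n).
\]
Taking $\tau=0$ in \eqref{Sv} shows that $S(1/n)\to S(0)$. Thus $S(0)\le eS(1)$, and Lemma \ref{lem:layers} applies with $K=e$.
\end{proof}

\section{The Exact Constant under L\'evy Prices}\label{sec:levy}

Theorem \ref{thm:e} takes no account of price growth or of deterioration, both of which make a purchase less likely to be regretted. In the setting of Chiarolla et al.\ (2015) their effect can be determined exactly.

\begin{assumption}\label{ass:levy}
$h\equiv\lambda$, $\log P$ is a L\'evy process with respect to $\{\F_t\}$, and $0\le\delta<r+\lambda$.
\end{assumption}

For constant $h$ we write
\[
q:=r+\lambda,\qquad\beta:=q+\varepsilon,\qquad\rho:=q/\beta\in(0,1],
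\]
so that $w_t=e^{-qt}$. Let $T_q$ and $T_\beta$ be exponential times with rates $q$ and $\beta$, independent of $\F_\infty$. Set
\[
M:=\sup_{t\le T_\beta}P_t,\qquad I:=P_{T_\beta}/M,\qquad m:=\E[M],\qquad\kappa:=\E[I]\in(0,1].
\]
The constant $\kappa$ is the one in the explicit base inventory of Chiarolla et al.\ (2015, Proposition 6.1). By the Wiener--Hopf factorization, $M$ and $I$ are independent and $I$ has the law of $\inf_{t\le T_\beta}P_t$ (Bertoin, 1996, Chapter VI). Hence $m\kappa=\E[P_{T_\beta}]=\beta/(\beta-\delta)$. Defining $\eta\ge0$ by the first equality below, we have
\begin{equation}\label{eta}
\kappa=\frac{\beta}{\beta+\eta},\qquad1-\frac1m=\frac{\eta+\delta}{\beta+\eta}.
\end{equation}
Finally, put $K(0):=1$ and
\[
K(\eta):=\Big(1+\frac\eta\beta\Big)^{(q-\delta)/(\eta+\delta)},\qquad\eta>0.
\]

\begin{theorem}\label{thm:levy}
Under Assumption \ref{ass:levy}, $\Uh\le K(\eta)\,U$, with $\eta$ given by \eqref{eta}. The supremum of the function $K$ is the constant $C$ of \eqref{main}.
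\end{theorem}

\subsection{The Upper Bound}

A layer now has the form $\zeta_t=pP_t-k$ with a constant $p$. We may assume $p>0$, since otherwise \eqref{unit} is trivial. Let $A$ be independent of $(M,I)$, equal to $1$ with probability $\rho$, and distributed as $P_{T_q}$ otherwise. Define the convex, nondecreasing functions
\[
\Phi(x):=\E[(xP_{T_q}-k)^+],\qquad\Psi(x):=\E[(xAM-k)^+],\qquad x\ge0.
\]
Primes will denote left derivatives. The identity
\[
\frac q{q+s}=\frac\beta{\beta+s}\Big(\rho+(1-\rho)\frac q{q+s}\Big)
\]
between Laplace transforms shows that $T_q$ has the law of $T_\beta$ plus, with probability $1-\rho$, an independent copy of $T_q$. Consequently $P_{T_q}$ has the law of $AMI$, and
\begin{equation}\label{PhiPsi}
\Phi(x)=\E[\Psi(xI)].
\end{equation}

For $x>0$ let $\tau(x):=\inf\{t\ge0:P_t>x\}$. Up to a null set, $\{M>x\}=\{\tau(x)<T_\beta\}$. On this event, $M$ is $P_{\tau(x)}$ times an independent copy of $M$. Thus
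\begin{equation}\label{passage}
\Q(M>x)=\E[e^{-\beta\tau(x)}],\qquad\E[M\one_{\{M>x\}}]=m\,\E[e^{-\beta\tau(x)}P_{\tau(x)}],
\end{equation}
where discounted quantities are zero on $\{\tau(x)=\infty\}$.

\begin{lemma}\label{lem:policy}
Under Assumption \ref{ass:levy}, $\E\int_0^\infty e^{-qt}\zeta_t^+\,dt=\Phi(p)/q$. Moreover, there is $\chi\in\K$ with
\[
\E\int_0^\infty e^{-qt}\chi_t\zeta_t\,dt=\Psi(\kappa p)/q.
\]
\end{lemma}

\begin{proof}
The first identity is the definition of $\Phi$. For $x>0$ let $\tau=\tau(k/(\kappa x))$. By \eqref{passage} and $m\kappa=\beta/(\beta-\delta)$,
\[
f(x):=\E\int_\tau^\infty e^{-\beta t}(xP_t-k)\,dt=\frac1\beta\E\big[e^{-\beta\tau}(m\kappa xP_\tau-k)\big]=\frac1\beta\E[(\kappa xM-k)^+].
\]
Let $\tau_s:=\inf\{u\ge s:\kappa pP_u>k\}$, and set
\[
\chi_t:=e^{-\varepsilon t}\Big(\one_{\{\tau_0<t\}}+\int_0^t\varepsilon e^{\varepsilon s}\one_{\{\tau_s<t\}}\,ds\Big).
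\]
Then $\chi\in\K$. This policy refills the unit whenever $\kappa pP_t>k$. By Fubini's theorem and the Markov property at time $s$,
\[
\E\int_0^\infty e^{-qt}\chi_t\zeta_t\,dt=f(p)+\int_0^\infty\varepsilon e^{-qs}\,\E[f(pP_s)]\,ds=\frac\beta q\,\E[f(pA)]=\frac{\Psi(\kappa p)}q.\qedhere
\]
\end{proof}

It remains to compare $\Phi(p)$ with $\Psi(\kappa p)$. The next lemma limits the growth of $\Psi$. It is a multiplicative relative of the fact that geometric sums are new worse than used (see Brown, 1990).

\begin{lemma}\label{lem:ode}
Under Assumption \ref{ass:levy}, for all $x>0$,
\begin{equation}\label{ode}
\frac{\eta+\delta}{\beta+\eta}\,x\Psi'(x)\le\Psi(x)-(1-\rho)\Phi(x).
\end{equation}
Moreover, the function $\Delta:=\Psi-\Phi/\kappa$ is nonnegative and nondecreasing.
\end{lemma}

\begin{proof}
Let $z>0$ and $\tau=\tau(k/z)$. By \eqref{passage},
\[
\E[(zM-k)^+]-\Big(1-\frac1m\Big)\E[zM\one_{\{zM>k\}}]=\E\big[e^{-\beta\tau}(zP_\tau-k)\big]\ge(z-k)^+.
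\]
The last step holds because $zP_\tau\ge k$, and $\tau=0$ if $z>k$. Put $z=xA$ and average over $A$. Since $x\Psi'(x)=\E[xAM\one_{\{xAM>k\}}]$ and $\E[(xA-k)^+]\ge(1-\rho)\Phi(x)$, we obtain \eqref{ode} from \eqref{eta}.

Next, $\Delta(0)=0$. By \eqref{PhiPsi}, the convexity of $\Psi$ and $I\le1$,
\[
\Delta'(x)=\kappa^{-1}\E\big[I\,(\Psi'(x)-\Psi'(xI))\big]\ge0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:levy}]
By Lemmas \ref{lem:layers} and \ref{lem:policy}, it suffices to prove $\Phi(p)\le K(\eta)\Psi(\kappa p)$. If $\eta=0$, then $I=1$ and $\Phi=\Psi$, and we are done. Let $\eta>0$ and $\gamma:=(q+\eta)/(\eta+\delta)$, so that $K(\eta)=\kappa^{1-\gamma}$. Multiplying \eqref{ode} by $\beta+\eta$ gives
\[
(\eta+\delta)\,x\Psi'(x)\le(q+\eta)\Psi(x)+\varepsilon\Delta(x).
\]
Since $\Delta$ is nondecreasing, the function $Z(x):=\Psi(x)+\varepsilon\Delta(p)/(q+\eta)$ satisfies $xZ'(x)\le\gamma Z(x)$ on $(0,p]$. Hence $Z(p)\le\kappa^{-\gamma}Z(\kappa p)$, and
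\[
\Phi(p)=\kappa\big(\Psi(p)-\Delta(p)\big)=\kappa Z(p)-\frac{\beta\Delta(p)}{q+\eta}
\le K(\eta)\Psi(\kappa p)+\frac{\varepsilon K(\eta)-\beta}{q+\eta}\,\Delta(p).
\]
The last term is nonpositive. Indeed, $\delta\ge0$ gives $\log K(\eta)\le\frac\eta\beta\cdot\frac{q-\delta}{\eta+\delta}\le\rho$, and so $\varepsilon K(\eta)\le\beta(1-\rho)e^\rho\le\beta$. This proves the first assertion.

If $\delta=0$, then $K(\eta)\to e^\rho$ as $\eta\downarrow0$. Thus $\sup K=e^\rho$, which is $C$ because $x_*=1$. If $\delta>0$, then $\log K$ is positive on $(0,\infty)$ and tends to zero at both ends. At a maximum point,
\[
\log\Big(1+\frac\eta\beta\Big)=\frac{\eta+\delta}{\beta+\eta}.
\]
In terms of $x=(\beta-\delta)/(\beta+\eta)\in(0,1)$ this is equation \eqref{xstar}. The maximum of $\log K$ is therefore $(q-\delta)/(\beta+\eta)=x_*(q-\delta)/(\beta-\delta)=\log C$.
\end{proof}

\subsection{Prices without Downward Jumps}

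Neither of the two price models simulated by Chiarolla et al.\ (2015) has downward jumps. For this class we have the following bound, which we do not claim to be sharp.

\begin{proposition}\label{prop:nocrash}
Let Assumption \ref{ass:levy} hold, and suppose that $P$ has no downward jumps. Then $\Uh\le\cosh(\sqrt\rho\,)\,U$, and $\cosh\sqrt\rho\le\cosh1<1.55$.
\end{proposition}

\begin{proof}
We may assume $\kappa<1$. Then $-\log I$ is exponentially distributed with some rate $\xi>0$ (Bertoin, 1996, Chapter VII), and $\kappa=\xi/(1+\xi)$. By \eqref{PhiPsi}, $\Phi(x)=\xi x^{-\xi}\int_0^xz^{\xi-1}\Psi(z)\,dz$. Hence $\Phi'$ is locally Lipschitz on $(0,\infty)$, and $\Psi=\Phi+x\Phi'/\xi$. Substitute this in \eqref{ode}, where the coefficient on the left is at least $1-\kappa=1/(1+\xi)$. The terms in $\Phi'$ cancel, and we are left with
\[
x^2\Phi''(x)\le\omega^2\Phi(x)\quad\text{a.e.},\qquad\omega:=\sqrt{\rho\,\xi(1+\xi)}.
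\]
Let $y(s):=\Phi(x)/x$ with $x=\kappa pe^s$. Then $y''+y'\le\omega^2y$ a.e. Also $y,y'\ge0$, since $\Phi$ is nonnegative and convex with $\Phi(0)=0$. For $s\ge0$ put
\[
l(s):=y(0)+y'(0)(1-e^{-s}),\qquad z(s):=l(s)\cosh(\omega s).
\]
Then $z(0)=y(0)$, $z'(0)=y'(0)$, and
\[
z''+z'-\omega^2z=\omega\,(2l'+l)\sinh(\omega s)\ge0.
\]
The characteristic roots of this operator are real and distinct, so its variation of constants kernel is nonnegative. It follows that $y\le z$ on $[0,\infty)$. At $s_1:=\log(1+1/\xi)$ we have $p\,y(s_1)=\Phi(p)$ and $p\,l(s_1)=\Psi(\kappa p)$. Thus $\Phi(p)\le\cosh(\omega s_1)\Psi(\kappa p)$. Finally, the Cauchy--Schwarz inequality gives $s_1=\int_\xi^{\xi+1}dx/x\le(\xi(1+\xi))^{-1/2}$, so $\omega s_1\le\sqrt\rho$. Lemmas \ref{lem:layers} and \ref{lem:policy} complete the proof.
\end{proof}

\section{Explicit Results: Worst-Case Markets}\label{sec:ex}

Most of our examples have $h\equiv\lambda$ and
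\begin{equation}\label{nontrivial}
\lambda\alpha_s<\beta-\delta<\lambda(\alpha+\alpha_p).
\end{equation}
The first inequality is Assumption 3.4 of Chiarolla et al.\ (2015). If the second one fails, then $\phi_t\le0$ and $U=\Uh=0$. Put $a:=\lambda(\alpha+\alpha_p)-(\beta-\delta)>0$. For $j\in(0,1]$ we use the data
\begin{equation}\label{data}
D\ \text{uniform on}\ [1,1+j],\qquad c(y)=ay.
\end{equation}
Then $\phi_t(y)\le ay(P_t-1)$, with equality for $y\le1$, and $\phi_t$ is decreasing on $[1+j,\infty)$. If $Y$ is the inventory of a policy without sales, then $\min\{Y/(1+j),1\}\in\K$. So \eqref{running} gives
\begin{equation}\label{Uupper}
U\le a(1+j)\sup_{\chi\in\K}\E\int_0^\infty e^{-qt}\chi_t(P_t-1)\,dt.
\end{equation}

\subsection{Prices with Crashes: the Constant Is Sharp}

Fix $\eta>0$, and let $X$ be a Poisson process of rate $\eta$. For $j\in(0,1)$ define
\begin{equation}\label{crash}
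P_t:=e^{gt}j^{X_t},\qquad g:=\delta+\eta(1-j).
\end{equation}
Then $\E[P_t]=e^{\delta t}$, and $\log P$ is a L\'evy process with all exponential moments. We have $I=1$ if there is no jump before $T_\beta$, and otherwise $I\to0$ as $j\downarrow0$. Hence $\kappa\to\beta/(\beta+\eta)$, which is consistent with the notation in \eqref{eta}.

\begin{theorem}\label{thm:sharp}
Let $h\equiv\lambda$, $\varepsilon\ge0$, $0\le\delta<q$ and $\alpha_r\in[0,1]$, and let \eqref{nontrivial} hold. For the price \eqref{crash} and the data \eqref{data}, we have $0<U<\infty$ for small $j$, and
\[
\lim_{j\downarrow0}\Uh/U=K(\eta).
\]
Consequently the constant $C$ in \eqref{main} is best possible. If $\varepsilon=0$, the same limit holds with $c(y)=ay$ and any fixed demand distribution, for instance the exponential one.
\end{theorem}

\begin{proof}
Let $\sigma$ be the first jump time of $X$. Then
\begin{equation}\label{small}
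\E[e^{-q\sigma}P_\sigma]=\frac{j\eta}{q+\eta-g}\le\frac{j\eta}{q-\delta}.
\end{equation}
For $x\ge1$ set
\[
L_j(x):=\E\int_0^\sigma e^{-qt}(P_t-x)^+dt=\int_0^\infty e^{-(q+\eta)t}(e^{gt}-x)^+dt.
\]
Shifting $t$ by $(\log x)/g$ shows that
\begin{equation}\label{scaling}
L_j(x)=x^{1-(q+\eta)/g}L_j(1),\qquad\text{and}\qquad\lim_{j\downarrow0}L_j(1)=\frac1{q-\delta}-\frac1{q+\eta}>0.
\end{equation}

We first bound the gain without sales. Let $\chi\in\K$ and $k\ge1$. For $t>\sigma$ we have $\chi_\sigma e^{-\varepsilon(t-\sigma)}\le\chi_t\le1$, so
\[
\E\int_\sigma^\infty e^{-qt}\chi_t(P_t-k)\,dt\le\frac{\E[e^{-q\sigma}P_\sigma]}{q-\delta}-\frac k\beta\,\E[e^{-q\sigma}\chi_\sigma].
\]
Since $\chi$ is predictable, the compensation formula gives $\E[e^{-q\sigma}\chi_\sigma]=\eta\,\E\int_0^\sigma e^{-qt}\chi_t\,dt$. Adding the integral over $[0,\sigma)$ and using \eqref{small}, we find
\begin{equation}\label{crashupper}
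\E\int_0^\infty e^{-qt}\chi_t(P_t-k)\,dt\le L_j\big(k(1+\eta/\beta)\big)+\frac{j\eta}{(q-\delta)^2}.
\end{equation}
By \eqref{Uupper}, $U\le a(1+j)L_j(1+\eta/\beta)+O(j)$.

A firm that may sell can buy one unit at time zero, replace what deteriorates, and dispose of the unit at $\sigma$. Its inventory is $\one_{(0,\sigma]}$. By \eqref{running} and \eqref{small}, $\Uh\ge aL_j(1)-O(j)$, whatever the value of $\alpha_r$. In particular $U\ge\Uh/C>0$ for small $j$. Since $g\to\eta+\delta$, \eqref{scaling} yields
\[
\liminf_{j\downarrow0}\Uh/U\ge(1+\eta/\beta)^{(q+\eta)/(\eta+\delta)-1}=K(\eta).
\]
The matching upper limit follows from Theorem \ref{thm:levy} and $\kappa\to\beta/(\beta+\eta)$. Taking the supremum over $\eta$ shows that $C$ cannot be lowered.

Now let $\varepsilon=0$, let $D$ be arbitrary, and put $p(y):=\lambda R'(y)-(\beta-\delta)\le a$. By \eqref{nontrivial}, $\bar y:=\sup\{y:p(y)>0\}$ is positive and finite. For $y<\bar y$ we have $\phi_t'(y)=p(y)(P_t-k(y))$ with $k(y):=a/p(y)\ge1$. For $y>\bar y$ we have $\phi_t'(y)<0$. If there are no sales, then $\one_{\{Y>y\}}\in\K$ for every $y>0$. Integrating \eqref{crashupper} in $y$ gives
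\[
U\le\int_0^{\bar y}p(y)\,L_j\big(k(y)(1+\eta/\beta)\big)\,dy+O(j).
\]
Before $\sigma$, the smallest maximizer of $\phi_t$ is nondecreasing in $t$ and at most $\bar y$. Holding this amount (in its left-continuous version) and disposing of it at $\sigma$ gives
\[
\Uh\ge\int_0^{\bar y}p(y)\,L_j(k(y))\,dy-O(j).
\]
The last integral has a positive limit, and we conclude by \eqref{scaling} as before.
\end{proof}

With $\delta=\varepsilon=0$ and $\eta\downarrow0$, the theorem shows that the factor $e$ in Theorem \ref{thm:e} is also best possible.

\subsection{Markets with No Finite Bound}

We now show that none of the four points of Assumption \ref{ass:mono} can be omitted. Throughout this subsection $\alpha_r=1$.

\begin{proposition}\label{prop:drift}
Let $N\equiv1$. Suppose that either $h$ is constant and $\delta<0$, or $\delta=0$ and $h$ is continuous and strictly decreasing. For all sufficiently large $\alpha$, there are a demand and a linear holding cost such that $U=0<\Uh$.
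\end{proposition}

\begin{proof}
For large $\alpha$, the function $b_t:=e^{\delta t}((\alpha+\alpha_p)h_t-d_t)$ is positive, continuous and strictly decreasing. Let $k$ be its average over $[0,\infty)$ with weight $w_te^{-\varepsilon t}$. Take $c(y)=ky$ and $D$ uniform on $[1,2]$. Then $\phi_t(y)\le y(b_t-k)$, with equality for $y\le1$. By \eqref{running} and Fubini's theorem,
\[
\mathcal J(\nu,0)\le\E\int_{[0,\infty)}e^{\varepsilon s}\Big(\int_s^\infty w_te^{-\varepsilon t}(b_t-k)\,dt\Big)d\nu_s.
\]
The inner integral is nonpositive for every $s$, so $U=0$. On the other hand, holding one unit until $b_t=k$ and then selling it has a positive gain.
\end{proof}

\begin{proposition}\label{prop:markov}
Let $h\equiv\lambda$ and $\delta=\varepsilon=0$, and let \eqref{nontrivial} hold. No finite $K$ satisfies $\Uh\le KU$ for all bounded martingale prices whose logarithm has independent increments. The same is true for bounded martingale prices that are time-homogeneous strong Markov processes.
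\end{proposition}

\begin{proof}
Use the data \eqref{data} with $j=1$. For $n>1/q$ put
\[
B_t:=1+e^{-qn}\big(e^{q\min\{t,n\}}-1\big)\in[1,2).
\]
Let $X$ be an inhomogeneous Poisson process with $\E[X_t]=2\log B_t$, and let $\sigma$ be its first jump time. The process $P_t:=B_t2^{-X_t}$ is a bounded martingale. Its logarithm has independent increments, so its transition kernels are stochastically monotone. The stopped martingale $P_{t\wedge\sigma}$ is a time-homogeneous strong Markov process. Indeed, at $x\in[1,B_n)$ it rises with speed $q(x-1+e^{-qn})$ and is halved at rate $2q(x-1+e^{-qn})/x$, while $B_n$ and the states below $1$ are absorbing.

For either price, $e^{-qt}(P_t-1)\le e^{-qn}$. Every $\chi\in\K$ is now nondecreasing, and the martingale property gives, as in \eqref{fubini},
\[
\E\int_0^\infty e^{-qt}\chi_t(P_t-1)\,dt=\frac1q\,\E\int_{[0,\infty)}e^{-qs}(P_s-1)\,d\chi_s\le\frac{e^{-qn}}q.
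\]
By \eqref{Uupper}, $U\le2ae^{-qn}/q$. Since $\Q(\sigma>t)=B_t^{-2}\ge1/4$, holding one unit until $\sigma$ and then selling it gives
\[
\Uh\ge\frac a4\int_0^ne^{-qt}(B_t-1)\,dt\ge\frac{qn-1}8\cdot\frac{2ae^{-qn}}q.
\]
Letting $n\to\infty$ proves both assertions.
\end{proof}

\subsection{Numerical Values}

The geometric Brownian example of Chiarolla et al.\ (2015) has $r=0.05$, $\lambda=5$, $\varepsilon=0$, $\delta=0.7$ and volatility $0.2$. For these rates $x_*\approx0.548$, so the worst case over all L\'evy prices is $C\approx1.73$. For the Brownian price itself, $\kappa=\xi/(1+\xi)$, where $\xi\approx40.27$ is the positive root of $0.02\,\xi^2-0.68\,\xi=5.05$. This gives $\eta\approx0.125$ and $K(\eta)\approx1.138$. In that market, resale can add at most $14\%$ to the gain of the base inventory policy, whatever the demand distribution and the convex holding cost.

\section{Conclusions and Future Research}

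We have measured the largest improvement that sales can bring to a procurement policy starting from zero stock. For exponential L\'evy prices with nonnegative expected growth and an exponential demand time, it is the factor $C\le e$ of \eqref{main}. The worst case occurs when a crash leaves the firm paying to store a worthless commodity, which explains why it does not depend on the resale price. The bound $e$ persists under Assumptions \ref{ass:standing} and \ref{ass:mono}, and each point of the latter is needed for a finite bound that is valid for all resale prices.

Some questions remain open. We have not found the best constant for prices without downward jumps, for which Proposition \ref{prop:nocrash} gives only an upper bound. Nor do we know how far growth and deterioration reduce the factor $e$ outside the L\'evy class. Finally, our reduction to one unit uses the independence of demand and price, and it would be of interest to know which forms of dependence preserve a finite bound.

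\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abel, A.~B., \& Eberly, J.~C. (1996). Optimal investment with costly reversibility. \emph{Review of Economic Studies}, 63, 581--593.

Abel, A.~B., \& Eberly, J.~C. (1997). An exact solution for the investment and value of a firm facing uncertainty, adjustment costs, and irreversibility. \emph{Journal of Economic Dynamics and Control}, 21, 831--852.

Anunrojwong, J., Kumar, A., \& Kumar, R. (2026). Trading with the STARS: Algorithm design \& spectrum of fundamental limits for trading with storage. arXiv:2610.07285.

Bernanke, B.~S. (1983). Irreversibility, uncertainty, and cyclical investment. \emph{Quarterly Journal of Economics}, 98, 85--106.

Bertoin, J. (1996). \emph{L\'evy Processes}. Cambridge University Press.

Boyarchenko, S. (2004). Irreversible decisions and record-setting news principles. \emph{American Economic Review}, 94, 557--568.

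Brown, M. (1990). Error bounds for exponential approximations of geometric convolutions. \emph{Annals of Probability}, 18, 1388--1402.

Chiarolla, M.~B., Ferrari, G., \& Stabile, G. (2015). Optimal dynamic procurement policies for a storable commodity with L\'evy prices and convex holding costs. \emph{European Journal of Operational Research}, 247, 847--858. Statement numbers refer to the arXiv version.

Correa, J., Cristi, A., D\"utting, P., Hajiaghayi, M., Olkowski, J., \& Schewior, K. (2023). Trading prophets. In \emph{Proceedings of the 24th ACM Conference on Economics and Computation}.

Darling, D.~A., Liggett, T., \& Taylor, H.~M. (1972). Optimal stopping for partial sums. \emph{Annals of Mathematical Statistics}, 43, 1363--1368.

Dellacherie, C., \& Meyer, P.-A. (1982). \emph{Probabilities and Potential B}. North-Holland.

Dhangwatnotai, P., Roughgarden, T., \& Yan, Q. (2015). Revenue maximization with a single sample. \emph{Games and Economic Behavior}, 91, 318--333.

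Guo, X., Kaminsky, P., Tomecek, P., \& Yuen, M. (2011). Optimal spot market inventory strategies in the presence of cost and price risk. \emph{Mathematical Methods of Operations Research}, 73, 109--137.

Guo, X., \& Tomecek, P. (2008). Connections between singular control and optimal switching. \emph{SIAM Journal on Control and Optimization}, 47, 421--443.

Mordecki, E. (2002). Optimal stopping and perpetual options for L\'evy processes. \emph{Finance and Stochastics}, 6, 473--493.

Peskir, G., \& Shiryaev, A. (2006). \emph{Optimal Stopping and Free-Boundary Problems}. Birkh\"auser.

Pindyck, R.~S. (1988). Irreversible investment, capacity choice, and the value of the firm. \emph{American Economic Review}, 78, 969--985.

Riedel, F., \& Su, X. (2011). On irreversible investment. \emph{Finance and Stochastics}, 15, 607--633.

\endgroup
\end{document}
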